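# The Price of Nonnegative Factors in Nuclear-Norm Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recommender CSRR of Yang, Zhao, Gao and Liu learns a nonnegative preference matrix $U\in\mathbb R^{n\times m}$ of small nuclear norm. Its fast variant replaces $U$ by a product of two factors of inner dimension $d$ and projects the factors to be nonnegative. We determine what this nonnegativity costs. Every nonnegative $U$, of any rank, has such an approximation with mean absolute error $O(\|U\|_*/(\sqrt{nm}\log d))$, and one with squared Frobenius error $O(\|U\|_*\|U\|_F/\log d)$. Both bounds are optimal up to absolute constants for all $2\le d\le c\min(n,m)$. For exact factorizations, nonnegativity can inflate the regularizer by a factor of order $\sqrt n/\log n$, against a universal upper bound of $\sqrt n$. The matrices showing this have rank $O(\log^2 n)$ and nonnegative rank $\Omega(n)$, which sharpens a separation of Kwan, Sauermann and Zhao.

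## I. Introduction

A recommender trained on clicks or purchases estimates a nonnegative score for each item and user. In the model CSRR of Yang, Zhao, Gao and Liu [1], the score matrix is $U+V$. The sparse part $V$ holds individual traits, and the common part $U\in[0,1]^{n\times m}$ is regularized by its nuclear norm. To avoid singular value decompositions, the variant CSRR-e writes $U=P^\top Q$ with $P\in\mathbb R^{d\times n}$ and $Q\in\mathbb R^{d\times m}$. This step rests on the identity [3]
$$\|U\|_*=\min_{U=P^\top Q}\mathcal R(P,Q),\qquad \mathcal R(P,Q)=\tfrac12\big(\|P\|_F^2+\|Q\|_F^2\big).\tag{1}$$
CSRR-e then projects every entry of $P$ and $Q$ onto $[0,1/\sqrt d]$.

Identity (1) concerns signed factors, so the projection raises two questions. First, how large must $d$ be for nonnegative factors to imitate every matrix available to the convex model? Second, how much of (1) survives?

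Measure the error relative to the nuclear norm. With signed factors, a truncated singular value decomposition gives error $1/\sqrt d$. With nonnegative factors, clustering the normalized rows into $d$ groups gives $O(1/\sqrt{\log d})$, by Sudakov's covering inequality [18]. We know of no better general bound in the literature.

In this work we prove that the worst-case absolute error is $\Theta(1/\log d)$. Thus accuracy $\varepsilon$ costs $\exp(\Theta(1/\varepsilon))$ nonnegative factors, where $1/\varepsilon^2$ signed factors suffice. The regularizer grows by a factor $\exp(\Theta(1/\varepsilon))$ as well. We also determine the worst-case loss in the exact identity (1) up to one logarithm.

## II. Related Work

Our results touch two areas: (i) nonnegative factorization, and (ii) rectangles in matrices of small rank or norm.

### A. Nonnegative Factorization

Box-constrained factors were used for positive-unlabeled completion by Hsieh, Natarajan and Dhillon [2]. Neither [1] nor [2] bounds the resulting approximation error. The minimum of $\mathcal R$ over nonnegative factorizations is the nonnegative nuclear norm of Fawzi and Parrilo [4]. Algorithms such as [5] assume that a good nonnegative factorization exists, whereas we ask when one does.

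Kaibel and Weltge [6] give $n\times n$ matrices of rank $O(\log^2n)$ and nonnegative rank at least $n^{\log_2(3/2)}$. Answering a question of Hrubeš, Kwan, Sauermann and Zhao [7] show that the ratio of nonnegative rank to rank can be $n^{1-O(\log\log n/\sqrt{\log n})}$. We obtain the ratio $\Omega(n/\log^2n)$, and our bound also holds for approximate factorizations.

### B. Rectangles in Matrices of Small Rank or Norm

Approximate nonnegative rank is closely tied to communication complexity [8], where discrepancy $\delta$ yields randomized protocols whose cost is quadratic in $1/\delta$ [9]. Lovett [10], Sudakov and Tomon [11], and Hunter et al. [12] find one large constant submatrix in a low-rank matrix with discrete entries. We must approximate an entire matrix with arbitrary nonnegative entries.

Several of our tools have precedents. Decreasing a norm by restriction appears in [13], [14], and reweighting at a cost in entropy appears in [15], [16]. Our lower bound borrows signed test functions and sequences of nearly orthogonal vectors from the analysis of Gap-Hamming by Chakrabarti and Regev [17]. The new steps in the upper bound are a variance estimate for stable reweightings (Lemma 1) and its use against a dual witness (Lemma 3).

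## III. Problem Setting

The ceiling $1/\sqrt d$ is an obstruction in itself. It forces $X=P^\top Q$ to satisfy $X_{11}+X_{22}-X_{12}-X_{21}\le1$, so no $d$ approximates the $2\times2$ identity. We therefore allow the scores to be multiplied by one positive constant, which changes no ranking of them. The attainable matrices then form the set
$$\mathcal N_d=\{P^\top Q:\ P\in\mathbb R_{\ge0}^{d\times n},\ Q\in\mathbb R_{\ge0}^{d\times m}\}.$$
Our lower bounds hold a fortiori without this rescaling.

Given a nonnegative $U$, we study its distance from $\mathcal N_d$ in the entrywise norm $\|\cdot\|_1$ and in $\|\cdot\|_F$. We write $|\cdot|$ for Euclidean length. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

## IV. Reweighting Method

The method has two steps: 1) show that a nonnegative matrix is nearly of rank one when its nuclear norm is stable under reweighting, and 2) find stable weights by optimization.

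### A. Measurement

Throughout this section, $a$ is a nonnegative matrix whose entry $a_{ij}$ is the inner product of a unit vector attached to row $i$ and a unit vector attached to column $j$. Products of lower-case matrices are entrywise, and $(f\otimes g)_{ij}=f_ig_j$.

A *pair* $\pi=(\mu,\nu)$ consists of probability measures on the rows and the columns. Put
$$\pi(b)=\sum_{i,j}\mu_i\nu_jb_{ij},\qquad \|b\|_\pi=\pi(b^2)^{1/2},$$
and write $b(i,\nu)$ and $b(\mu,j)$ for row and column averages. For $\mu'=f\mu$, define the depth and the relative entropy by
$$D(\mu'|\mu)=\log\max f,\qquad H(\mu'|\mu)=\mathbb E_\mu f\log f.$$
For pairs, add the row and column terms. Depth satisfies the triangle inequality.

Let $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $(\sqrt{\mu_i}\,a_{ij}\sqrt{\nu_j})$, padded with zeros if necessary, and let $N(\pi)$ be their sum. By (1), $N(\pi)\le1$. Hence
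$$\pi(a)\le\lambda\le\|a\|_\pi\le1,\qquad \|a\|_\pi^2\le\lambda.\tag{2}$$
On the support of $\pi$, the singular value decomposition gives
$$a_{ij}=\langle x_i,y_j\rangle,\qquad \mathbb E_\mu xx^\top=\mathbb E_\nu yy^\top=\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots).\tag{3}$$

### B. Stable Pairs

For $\mu'$ supported within the support of $\mu$, define
$$\delta(\mu')=\mathbb E_{\mu'}|x|^2+N(\pi)-2N(\mu',\nu).$$
This is twice the amount by which the factors (3) fail to be optimal in (1) after the rows are reweighted. It is a squared Bures distance. It is convex in $\mu'$, because $N(\mu',\nu)=\operatorname{tr}[(\Lambda^{1/2}\,\mathbb E_{\mu'}[xx^\top]\,\Lambda^{1/2})^{1/2}]$ is concave. Define $\delta(\nu')$ symmetrically.

For $0<\eta\le1$, call $\pi$ *$\eta$-stable* if
$$\delta(\mu')\le\eta\,\big(D(\mu'|\mu)+1\big)\quad\text{whenever } D(\mu'|\mu)\le8/\eta,$$
and the same holds for columns.

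**Lemma 1.** *Let $\pi$ be $\eta$-stable with $\lambda>0$. There are vectors $u,v$ with entries in $[0,\lambda^{-1/2}]$ such that*
$$\|a-u\otimes v\|_\pi^2\le200\,\eta\lambda.$$
*Moreover, $|u_i-\sqrt\lambda|\le2\sqrt\eta$ with $\mu$-probability at least $4/5$, and likewise for $v$.*

The proof is in the Appendix. The factor $\lambda$ in the bound comes from the nonnegativity of $a$.

### C. Optimization

For a matrix $q$ and a pair $\pi$, write $q=q^{\rm add}+q^\circ$, where $q^{\rm add}_{ij}=q(i,\nu)+q(\mu,j)-\pi(q)$.

**Lemma 2.** *Let $0<\eta\le1$. Suppose that $\pi^1(q)=8$, and that $\pi(q)\le64$ for all pairs with $D(\pi|\pi^1)\le72/\eta$. Then one of these pairs is $\eta$-stable and has the following properties on its support:*

1. *$\pi(q)\ge6$, all row and column averages of $q$ are positive, and $q^{\rm add}\ge4$;*
2. *$|\pi(q^\circ\,\phi\otimes\psi)|\le6\eta$ whenever $\phi,\psi$ have entries in $[-1,1]$.*

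*Proof.* Over this compact set of pairs, let $\pi$ maximize
$$\pi(q)-2N(\pi)-\eta D(\pi|\pi^1).$$
The maximum is at least $6$, so $D(\pi|\pi^1)\le64/\eta$. Every $\pi'$ with $D(\pi'|\pi)\le8/\eta$ is therefore a competitor.

Using (3), put $\tilde q_{ij}=q_{ij}-|x_i|^2-|y_j|^2$. Then $\pi(\tilde q)=\pi(q)-2N(\pi)\ge6$. By (1) and maximality, these competitors satisfy
$$\pi'(\tilde q)\le\pi'(q)-2N(\pi')\le\pi(\tilde q)+\eta D(\pi'|\pi).\tag{4}$$

Keep $\nu$ fixed and take $\mu'=(1+s)\mu-s\mathbf 1_{\{i\}}$ with $s>0$ small. Its depth is at most $s$, so (4) gives
$$\tilde q(i,\nu)\ge\pi(\tilde q)-\eta\quad\text{for every }i\text{ in the support of }\mu.\tag{5}$$
For any $\pi'=(\mu',\nu)$, the middle term of (4) equals $\pi'(\tilde q)+\delta(\mu')$. By (5), $\pi'(\tilde q)\ge\pi(\tilde q)-\eta$. This proves stability for rows, and columns are symmetric.

Inequality (5) also gives $q(i,\nu)\ge\pi(\tilde q)+N(\pi)-\eta>0$. Adding the column version yields $q^{\rm add}\ge\pi(\tilde q)-2\eta\ge4$.

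Finally, let $\phi_0=(\phi-\mathbb E_\mu\phi)/2$ and $\psi_0=(\psi-\mathbb E_\nu\psi)/2$. Average (4) over the two pairs $((1\pm\phi_0)\mu,(1\pm\psi_0)\nu)$ with equal signs. This gives
$$\pi(q^\circ\,\phi\otimes\psi)=4\pi(\tilde q\,\phi_0\otimes\psi_0)\le8\eta\log2\le6\eta.$$
Replacing $\phi$ by $-\phi$ completes the proof. ∎

## V. Theoretical Analysis

### A. Upper Bounds

We use Grothendieck's inequality [18] in the following form. If $|\sum M_{ij}\phi_i\psi_j|\le1$ for all scalars $\phi_i,\psi_j\in[-1,1]$, then $|\sum M_{ij}\langle\phi_i,\psi_j\rangle|\le2$ for all vectors $\phi_i,\psi_j$ of length at most one.

**Lemma 3.** *Let $a$ be as in Section IV, let $\pi^0$ have full support, and let $k>0$. Let $\mathcal B$ be the convex hull of the matrices $e^{2k}f\otimes g$ with $0\le f,g\le1$. Then*
$$\min_{b\in\mathcal B}\pi^0(|a-b|)\le\frac Ck,\qquad \min_{b\in\mathcal B}\|a-b\|_{\pi^0}^2\le\frac{C\|a\|_{\pi^0}}k.$$

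*Proof.* Let $K$ be a large absolute constant. Within this proof, $C$ does not depend on $K$. Suppose that the first minimum exceeds $2K/k$ (Case I), or that the second exceeds $4K\|a\|_{\pi^0}/k$ (Case II).

**The witness.** Let $\rho_0$ be the distance from $a$ to $\mathcal B$ in $L^1(\pi^0)$ or $L^2(\pi^0)$, respectively. By duality, some $w$ in the dual unit ball satisfies
$$\pi^0(wa)\ge\rho_0+\max_{b\in\mathcal B}\pi^0(wb).$$
Since $0\in\mathcal B$, we have $\pi^0(wa)\ge\rho_0$. Since $\pi^0(wa)\le1$, we have $\pi^0(w\,f\otimes g)\le e^{-2k}$ for all $0\le f,g\le1$. Absorbing densities into $f$ and $g$ gives
$$\pi(w\,f\otimes g)\le e^{-k}\quad\text{if } D(\pi|\pi^0)\le k\text{ and }0\le f,g\le1.\tag{6}$$

Define the score of a pair by
$$\chi(\pi)=\pi(wa)\ \ \text{(Case I)},\qquad \chi(\pi)=\frac{\max(\pi(wa),0)^2}{\pi(1+w^2)\,\|a\|_\pi}\ \ \text{(Case II)},$$
with $0/0=0$. In both cases $\chi(\pi)\le\|a\|_\pi\le1$ and $\chi(\pi^0)\ge2K/k$.

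Start at $\pi^0$. If the current score is $\chi$ and some pair within depth $K/\chi$ has score above $2\chi$, move to it. This process stops at a pair $\pi^1$ with score $\chi_1\ge2K/k$.

Put $\eta=72\chi_1/K$. Every $\pi$ with $D(\pi|\pi^1)\le72/\eta$ has score at most $2\chi_1$. Summing a geometric series gives $D(\pi|\pi^0)\le2K/\chi(\pi^0)\le k$, so (6) applies to all these pairs.

**Case I.** Here $|w_{ij}|\le1$. Apply Lemma 2 to $q=8wa/\chi_1$. The resulting pair $\pi$ has $6\le\pi(q)\le16$. By (2), $\lambda\ge\pi(wa)\ge3\chi_1/4$, so $\eta/\lambda\le96/K\le1$.

Take $u,v$ from Lemma 1. Let $S$ consist of the rows with $|u_i-\sqrt\lambda|\le2\sqrt\eta$ and $q(i,\nu)\le64$, and define the column set $T$ likewise. By Lemma 1 and Markov's inequality, both sets have measure at least $1/2$. On $S\times T$ we have $4\le q^{\rm add}\le128$ and $|u\otimes v-\lambda|\le8\sqrt{\eta\lambda}$. Thus
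$$z=(a-\lambda)\mathbf 1_{S\times T}\quad\text{satisfies}\quad\|z\|_\pi^2\le C\eta\lambda.$$

We estimate $\pi(qh)$ in two ways, where
$$h=(2\lambda-a)\mathbf 1_{S\times T}=\lambda\mathbf 1_{S\times T}-z.$$
Lemma 2 and Grothendieck's inequality give $|\pi(q^\circ h)|\le12\eta\lambda+12\eta\le24\eta$. Also $\pi(q^{\rm add}h)\ge\lambda-128\|z\|_\pi$. Hence
$$\pi(qh)\ge\lambda-C\sqrt{\eta\lambda}.$$
On the other hand, $ah=\lambda^2\mathbf 1_{S\times T}-z^2$, which has no term linear in $z$. By (6),
$$\pi(qh)=\frac8{\chi_1}\Big(\lambda^2\pi(w\mathbf 1_{S\times T})-\pi(wz^2)\Big)\le\frac{8\lambda}{\chi_1}\big(e^{-k}+C\eta\big)\le\frac{C\lambda}K.$$
The last step uses $1/\chi_1\le k/(2K)$. Together the two estimates give $1\le C/\sqrt K$, which is false for large $K$.

**Case II.** Put $\rho=\pi^1(wa)$, $\omega^2=\pi^1(1+w^2)$ and $s=\|a\|_{\pi^1}$. Then $\rho^2=\chi_1\omega^2s$ and $s\ge\chi_1$, so $\rho\ge\chi_1$. Let
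$$q=\frac{16wa}{\rho}-\frac{4(1+w^2)}{\omega^2}-\frac{4a^2}{s^2},$$
so that $\pi^1(q)=8$.

For $\pi$ within depth $72/\eta$ of $\pi^1$, write $\pi(1+w^2)=p^2\omega^2$ and $\|a\|_\pi=ts$, with $p,t\ge0$. The bound $\chi(\pi)\le2\chi_1$ gives
$$\pi(q)\le16p\sqrt{2t}-4p^2-4t^2\le32t-4t^2\le64.$$
Lemma 2 supplies a stable pair with $\pi(q)\ge6$. For this pair $t\ge1/6$, so $\lambda\ge\chi_1^2/36$ by (2).

Lemma 1, inequality (6), Cauchy–Schwarz and $\lambda\le ts$ now give
$$\pi(wa)\le\frac{e^{-k}}\lambda+p\omega\sqrt{200\eta ts}=\frac{e^{-k}}\lambda+\kappa\rho p\sqrt t,\qquad \kappa^2=\frac{14400}K.$$
Therefore
$$6\le\frac{576e^{-k}}{\chi_1^3}+16\kappa p\sqrt t-4p^2-4t^2\le\frac{72k^3e^{-k}}{K^3}+16\kappa^4.$$
This is again false for large $K$. ∎

**Theorem 1.** *For every nonnegative $U\in\mathbb R^{n\times m}$ and every $d\ge2$, there are $X,X'\in\mathcal N_d$ with*
$$\|U-X\|_1\le\frac{C\sqrt{nm}\,\|U\|_*}{\log d},\qquad \|U-X'\|_F^2\le\frac{C\,\|U\|_*\|U\|_F}{\log d}.$$
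*In both cases the nonnegative factors can be chosen with $\mathcal R(P,Q)\le d^{1/4}\|U\|_*$.*

*Proof.* We may assume $U\ne0$. Delete zero rows and columns, and scale so that $\|U\|_*=1$. By (1), $U_{ij}=\langle\mathbf p_i,\mathbf q_j\rangle$ with $\sum|\mathbf p_i|^2=\sum|\mathbf q_j|^2=1$. Put $a_{ij}=U_{ij}/(|\mathbf p_i||\mathbf q_j|)$ and $k=\frac18\log d$.

We use Maurey's sampling argument [18]. Any $b\in\mathcal B$ is the expectation of a random matrix $e^{2k}f\otimes g$. Averaging $d$ independent copies shows that some $\hat b=\frac{e^{2k}}d\sum_{l=1}^df^l\otimes g^l$ satisfies
$$\|b-\hat b\|_{\pi^0}\le e^{2k}/\sqrt d=e^{-2k}\le1/k.$$
Set $P_{li}=e^k|\mathbf p_i|f^l_i/\sqrt d$ and $Q_{lj}=e^k|\mathbf q_j|g^l_j/\sqrt d$. Then $\mathcal R(P,Q)\le d^{1/4}$ and $(P^\top Q)_{ij}=|\mathbf p_i||\mathbf q_j|\hat b_{ij}$.

For the first bound, take $\mu^0_i\propto|\mathbf p_i|$ and $\nu^0_j\propto|\mathbf q_j|$. Then $\|U-P^\top Q\|_1\le\sqrt{nm}\,\pi^0(|a-\hat b|)$, and Lemma 3 applies.

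For the second, take $\mu^0_i=|\mathbf p_i|^2$ and $\nu^0_j=|\mathbf q_j|^2$. Then $\|U-P^\top Q\|_F=\|a-\hat b\|_{\pi^0}$ and $\|U\|_F=\|a\|_{\pi^0}$. If $\|U\|_F\ge1/k$, the bound of Lemma 3 absorbs the sampling error. Otherwise take $X'=0$. ∎

**Remark.** With cost bias $\alpha\ge1$, both cost-sensitive losses of [1] are $\alpha$-Lipschitz on $[0,1]$. Suppose scores are capped at $1$. Replacing $U+V$ by $X+V$ then changes the average loss by at most $C\alpha\|U\|_*/(\sqrt{nm}\log d)$, simultaneously for all feedback matrices.

### B. Lower Bounds

Given orderings of the rows and columns, an *initial rectangle* consists of the first $s$ rows and the first $t$ columns, for some $s,t$. The next lemma is proved in the Appendix.

**Lemma 4.** *There is a constant $\gamma>0$ such that, for all large $n$, there are $n\times n$ matrices $U\ge0$ and $W$ with the following properties:*

1. *$\operatorname{rank}U\le C\log^2n$ and $\|U\|_F\le2n$, so that $\|U\|_*\le Cn\log n$;*
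2. *$|W_{ij}|\le1$ and $\langle W,U\rangle\ge\gamma n^2$;*
3. *under any orderings, the initial rectangles on which $W$ has positive sum cover at most $Cn$ entries in total.*

**Theorem 2.** *For all large $n$ there is a nonnegative $n\times n$ matrix $U$ of rank $O(\log^2n)$ such that every nonnegative factorization $U=P^\top Q$ satisfies*
$$d\ge cn\qquad\text{and}\qquad\mathcal R(P,Q)\ge\frac{c\sqrt n}{\log n}\,\|U\|_*.$$
*Both conclusions hold even if we only require $\|U-P^\top Q\|_1\le cn\|U\|_*/\log n$.*

*Proof.* Take $U,W$ from Lemma 4, and write $X=P^\top Q=\sum_{l=1}^du^l\otimes v^l$. Order the rows and columns so that $u^l$ and $v^l$ decrease. Then $u^l\otimes v^l$ is a nonnegative combination of indicators of initial rectangles. Let $E_l$ be the union of those on which $W$ has positive sum, so $|E_l|\le Cn$.

Let $W'$ equal $-1$ on $\bigcup_lE_l$ and equal $W$ elsewhere. Its sum over every one of these initial rectangles is nonpositive, so $\langle W',X\rangle\le0$. By Cauchy–Schwarz,
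$$\|U-X\|_1\ge\langle W',U\rangle\ge\gamma n^2-4n\sqrt{Cnd}.\tag{7}$$

Discarding the rectangles with nonpositive sum also gives
$$\langle W,u^l\otimes v^l\rangle\le\sum_{(i,j)\in E_l}u^l_iv^l_j\le\sqrt{Cn}\,|u^l||v^l|.$$
Consequently
$$\|U-X\|_1\ge\langle W,U-X\rangle\ge\gamma n^2-\sqrt{Cn}\,\mathcal R(P,Q).\tag{8}$$
For small $c$, the hypothesis gives $\|U-X\|_1\le\gamma n^2/2$. Now (7) yields $d\ge cn$, and (8) yields $\mathcal R(P,Q)\ge cn^{3/2}$. Since $\|U\|_*\le Cn\log n$, the theorem follows. ∎

**Remark.** Writing a nonnegative $U$ as the sum of its rows gives a nonnegative factorization with $\mathcal R\le\sqrt n\|U\|_F\le\sqrt n\|U\|_*$. So the worst-case loss in (1) lies between $c\sqrt n/\log n$ and $\sqrt n$. If error $\varepsilon\sqrt{nm}\|U\|_*$ is allowed in $\|\cdot\|_1$, Theorems 1 and 2 show that the worst-case loss over all dimensions is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

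**Theorem 3.** *If $2\le d\le c\min(n,m)$, there is a nonzero $U\in[0,1]^{n\times m}$ such that every $X\in\mathcal N_d$ satisfies*
$$\|U-X\|_1\ge\frac{c\sqrt{nm}\,\|U\|_*}{\log d},\qquad \|U-X\|_F^2\ge\frac{c\,\|U\|_*\|U\|_F}{\log d}.$$

*Proof.* Take the matrix of Lemma 4 of size $n'$, where $n'$ is a sufficiently large constant multiple of $d$. By (7), it is at $\|\cdot\|_1$-distance at least $\gamma n'^2/2$ from $\mathcal N_d$. By Cauchy–Schwarz, its squared Frobenius distance is at least $\gamma^2n'^2/4$.

Form $U$ from a grid of $t=\lfloor n/n'\rfloor\lfloor m/n'\rfloor$ copies, padded with zeros. Each block of $X$ has a nonnegative factorization of inner dimension $d$, so both errors are at least $ctn'^2$. On the other hand,
$$\sqrt{nm}\le2\sqrt t\,n',\qquad \|U\|_F\le2\sqrt t\,n',\qquad \|U\|_*\le C\sqrt t\,n'\log d.$$
Both inequalities follow. They are homogeneous, so we may scale $U$ into $[0,1]^{n\times m}$. ∎

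## VI. Conclusion

Replacing a nonnegative nuclear-norm model by $d$ nonnegative factors has worst-case relative cost $\Theta(1/\log d)$, in both senses of Theorem 1, until $d$ is comparable to the shorter side of the matrix. These results describe what the factored model can represent. They do not say which matrix the iterations of CSRR-e find, or how it performs on typical data. Two questions remain open here: the logarithmic gap for exact factorizations, and whether the Frobenius bound can be strengthened to $\|U-X\|_F\le C\|U\|_*/\log d$.

## VII. Appendix

### Proof of Lemma 1

We work on the support of $\pi$. Every statement about rows also holds for columns.

**Step I: from depth to entropy.** We claim that
$$\delta(\mu')\le\eta\big(2H(\mu'|\mu)+5\big)\quad\text{if }D(\mu'|\mu)\le4/\eta.\tag{9}$$
Write $\mu'=f\mu$ and $M=\max f$. For $t>0$, put $f_t=f^2/(t+f)^2$, $p_t=\mathbb E_\mu f_t$ and $\mu_t=f_t\mu/p_t$. Since $\int_0^\infty f_t\,dt=f$, the function $p_t$ is a probability density and $\mu'=\int p_t\mu_t\,dt$.

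We have $\max f_t=M^2/(t+M)^2\le1$ and $p_t\ge(t+M)^{-2}$. Hence
$$D(\mu_t|\mu)\le\min\{8/\eta,\ \log(1/p_t)\}.$$
Apply Gibbs' inequality against the density $(1+t)^{-2}$, and substitute $t=fs$:
$$\int_0^\infty p_t\log\frac1{p_t}\,dt\le2\,\mathbb E_\mu f\int_0^\infty\frac{\log(1+fs)}{(1+s)^2}\,ds\le2\,\mathbb E_\mu f\log(1+f)+2\le2H(\mu'|\mu)+4.$$
Here we used $1+fs\le(1+f)(1+s)$ and $f\log(1+1/f)\le1$. Stability and the convexity of $\delta$ now give (9).

**Step II: aligning the factors.** Given $\mu'$, define $\Gamma\phi=\mathbb E_{\mu'}[\phi x]$ for $\phi\in L^2(\mu')$. Then $\|\Gamma\|_F^2=\mathbb E_{\mu'}|x|^2$. Also
$$N(\mu',\nu)=\|\Lambda^{1/2}\Gamma\|_*=\operatorname{tr}(\Lambda^{1/2}\Gamma O)$$
for some contraction $O$ into $L^2(\mu')$. Expanding the squares gives
$$\|\Gamma O-\Lambda^{1/2}\|_F^2\le\delta(\mu'),\qquad\|\Gamma^*-O\Lambda^{1/2}\|_F^2\le\delta(\mu').\tag{10}$$
Since $\Gamma^*\xi=\langle\xi,x\rangle$, these two inequalities give the lower and upper halves of
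$$\Big|\,\|\langle\xi,x\rangle\|_{L^2(\mu')}-|\Lambda^{1/2}\xi|\,\Big|\le\sqrt{\delta(\mu')}\qquad(|\xi|=1).\tag{11}$$

**Step III: the first two singular values.** Conditioning $\mu$ on a set of measure at least $1/10$ gives $\delta(\mu')\le4\eta$. Fix a unit vector $\xi$ and consider the inequality
$$\Big|\,|\langle\xi,x_i\rangle|-|\Lambda^{1/2}\xi|\,\Big|\le2\sqrt\eta.\tag{12}$$
By (11), the rows violating it from above have measure less than $1/10$, and so do those violating it from below. Thus (12) holds with probability greater than $4/5$.

Let $u_i,v_j$ be the first coordinates of $x_i,y_j$. By Perron–Frobenius, we may take them nonnegative. Moreover, $\lambda u_i=\sum_j\nu_ja_{ij}v_j\le\sqrt\lambda$. Together with (12) for $\xi=e_1$, this proves the claims about the entries of $u$ and $v$.

Put $\xi_\pm=(\sqrt{\lambda_2}\,e_1\pm\sqrt{\lambda_1}\,e_2)/\sqrt{\lambda_1+\lambda_2}$. Some row satisfies (12) for all of $e_1,e_2,\xi_+,\xi_-$. The first two conditions give $\min_\pm|\langle\xi_\pm,x_i\rangle|\le2\sqrt{2\eta}$. Since $|\Lambda^{1/2}\xi_\pm|\ge\sqrt{\lambda_2}$, the last two give
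$$\lambda_2\le25\eta.\tag{13}$$

**Step IV: minimizing the mean.** For $\tau>0$, let
$$F(\tau)=\min\big\{\pi'(a)+\tau H(\pi'|\pi):\ \mu'\le e^{3/\eta}\mu,\ \nu'\le e^{3/\eta}\nu\big\}.$$
The function $F$ is concave. Since $a$ is nonnegative, $0\le F\le\pi(a)\le\lambda$. Fix $\tau\ge\eta\lambda$ at which $F$ is differentiable, and let $\pi'$ be a minimizer. Then $H(\pi'|\pi)=F'(\tau)$, and $H(\pi'|\pi)\le F(\tau)/\tau\le1/\eta$.

Let $S=\{i:0<\mu'_i<e^{3/\eta}\mu_i\}$, and define $T$ likewise. Since $f\log f\ge-1/e$,
$$\frac3\eta\big(1-\mu'(S)\big)-\frac1e\le\frac1\eta,$$
so $\mu'(S)\ge1/2$. Let $\pi''$ be $\pi'$ conditioned on $S\times T$. Then $D(\mu''|\mu)\le4/\eta$ and $H(\mu''|\mu)\le2H(\mu'|\mu)+1$. By (9),
$$\delta(\mu'')+\delta(\nu'')\le\eta\big(4F'(\tau)+14\big).\tag{14}$$

Let $\phi,\psi$ have mean zero and norm at most one in $L^2(\mu'')$ and $L^2(\nu'')$. Extend them by zero. The pair $((1+s\phi)\mu',(1-s\psi)\nu')$ is feasible for small $|s|$, so the coefficient of $s^2$ in its objective is nonnegative:
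$$\pi'(a\,\phi\otimes\psi)\le\frac\tau2\big(\mathbb E_{\mu'}\phi^2+\mathbb E_{\nu'}\psi^2\big).$$
Dividing by $\mu'(S)\nu'(T)$ gives
$$\pi''(a\,\phi\otimes\psi)\le2\tau.\tag{15}$$

**Step V: the remaining singular values.** Apply Step II to $\mu''$ and $\nu''$, obtaining $\Gamma_1,O_1$ and $\Gamma_2,O_2$. Put $\Delta_i=\Gamma_iO_i-\Lambda^{1/2}$. Let $\xi$ be a unit vector for which $O_1\xi$ and $O_2\xi$ both have mean zero. By (15),
$$\begin{aligned}4\tau&\ge2\big\langle(\Lambda^{1/2}+\Delta_1)\xi,\ (\Lambda^{1/2}+\Delta_2)\xi\big\rangle\\&=|(\Lambda^{1/2}+\Delta_1+\Delta_2)\xi|^2+\xi^\top\Lambda\xi-|\Delta_1\xi|^2-|\Delta_2\xi|^2.\end{aligned}$$

The span of $e_1,\dots,e_j$ contains $j-2$ orthonormal such vectors. Their values $\xi^\top\Lambda\xi$ sum to at least $\lambda_3+\dots+\lambda_j$. Sum the last inequality over them, use (10) and (14), and maximize over $j$:
$$\sum_{l\ge3}(\lambda_l-4\tau)_+\le\eta\big(4F'(\tau)+14\big).$$
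Integrating over $\eta\lambda\le\tau\le\lambda$ gives
$$\frac18\sum_{l\ge3}(\lambda_l-4\eta\lambda)_+^2\le18\eta\lambda.$$
Now $\lambda_l^2\le(\lambda_l-4\eta\lambda)_+^2+8\eta\lambda\lambda_l$ and $\sum_l\lambda_l\le1$. Hence $\sum_{l\ge3}\lambda_l^2\le152\eta\lambda$. With (13),
$$\|a-u\otimes v\|_\pi^2=\sum_{l\ge2}\lambda_l^2\le177\eta\lambda.\qquad∎$$

### Proof of Lemma 4

**Step I: a test function.** Let $g$ be standard normal. We construct a piecewise continuous $\varphi:\mathbb R\to[-1,1]$ and a constant $0<\beta\le1/2$ with
$$\mathbb E\varphi(t+\sigma g)\le-\beta\quad(t\in\mathbb R,\ \sigma\ge\tfrac12),\qquad \mathbb E\,g^2\varphi(g)>0.\tag{16}$$
Put $\theta=e^{-6}$ and
$$\varphi_0(z)=e^{2z^2}\big(2\theta\,\mathbf 1_{|z-1|\le\varepsilon}-\mathbf 1_{|z|\le\varepsilon}-\theta^2\mathbf 1_{|z-2|\le\varepsilon}\big).$$
Direct integration gives
$$\mathbb E\varphi_0(t+g/2)=-\sqrt{2/\pi}\;e^{-2t^2}\,(1-\theta e^{4t})^2\int_{-\varepsilon}^\varepsilon e^{4tz}\,dz\le0.$$
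Adding independent Gaussian noise extends this to all $\sigma\ge1/2$. As $\varepsilon\to0$,
$$\frac{\sqrt{2\pi}}{2\varepsilon}\,\mathbb E\,g^2\varphi_0(g)\to\theta\,(2e^{3/2}-4)>0.$$
Fix a small $\varepsilon$. Then $\varphi=\varphi_0/(2\max|\varphi_0|)-\beta$ satisfies (16) for small $\beta$.

**Step II: the matrices.** Put $s_0=\lceil32\beta^{-2}\log n\rceil$ and $r=\lceil C_0\log n\rceil$, where $C_0$ is a large constant. In particular, $r\ge2s_0$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^r$, and set
$$z_{ij}=\langle x_i,y_j\rangle/\sqrt r,\qquad U_{ij}=z_{ij}^2,\qquad W_{ij}=\varphi(z_{ij}).$$
Then $\operatorname{rank}U\le r^2$. Each $z_{ij}$ converges in law to $g$, with every fixed moment bounded. Entries sharing no row or column are independent. By Chebyshev's inequality,
$$n^{-2}\|U\|_F^2\to3,\qquad n^{-2}\langle W,U\rangle\to\mathbb E\,g^2\varphi(g)$$
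in probability. So properties 1 and 2 hold with probability $1-o(1)$.

**Step III: positive rectangles are thin.** List a set $S$ of $s\le s_0$ rows in increasing order. Call a row *short* if its vector lies within $\sqrt r/2$ of the span of its predecessors in $S$. Given the predecessors, the squared distance is chi-squared with at least $r/2$ degrees of freedom. So the row is short with probability at most $e^{-r/32}$. The probability that some such $S$ has at least $\beta s/8$ short rows is at most
$$\sum_{s\ge1}\big(2n\,e^{-\beta r/256}\big)^s=o(1).$$
Condition on vectors $x_i$ for which this does not happen.

Fix $S$ and a column $j$. If row $i$ is not short, then $z_{ij}$, given the entries of column $j$ in the earlier rows of $S$, is Gaussian with variance at least $1/4$. By (16), the successive conditional means of $W_{ij}$ for $i\in S$ sum to at most $-3\beta s/4$. The Azuma–Hoeffding inequality gives
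$$\Pr\Big[\sum_{i\in S}W_{ij}>-\beta s/2\Big]\le p_s:=e^{-\beta^2s/32}.$$

Call such a column *exceptional* for $S$. Columns are independent, so a Chernoff bound shows that their number exceeds $2np_s+3s\log n$ with probability at most $n^{-3s}$. With probability $1-o(1)$, this happens for no $S$ of size at most $s_0$.

Suppose $W$ has positive sum on $S\times T$. If $|S|\le s_0$, at least a fraction $\beta/3$ of $T$ is exceptional for $S$. If $|S|>s_0$, averaging gives a subset of $s_0$ rows whose sum over $T$ is positive, and $np_{s_0}\le1$. In either case,
$$|T|\le L(|S|),\qquad L(s):=C\big(ne^{-\beta^2s/32}+\log^2n\big).$$
By symmetry, with probability $1-o(1)$ every such rectangle also satisfies $|S|\le L(|T|)$.

**Step IV: counting entries.** Fix any orderings, and consider the positive initial rectangles of size $s\times t$ with $s\le t$. They satisfy $s\le t\le L(s)$, so $s=O(\log^2n)$. Since $L$ decreases, their union meets the $i$-th row in at most $L(i)$ entries. The union therefore has size at most
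$$\sum_{i\le C\log^2n}L(i)=O(n+\log^4n)=O(n).$$
The case $t\le s$ is symmetric. This proves property 3. ∎
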